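# The Neural Tangent Kernel Beyond Gaussian Data: Exact Training and Test Error in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact formulas for the generalization error of finite-width networks usually rest on an idealized model of the data. Adlam and Pennington computed the errors of ridge regression with the Neural Tangent Kernel (NTK) for isotropic Gaussian inputs, with width and dimension proportional to the sample size. We compute these errors, at the same widths, for general inputs of any dimension. Apart from bounds on their norm, we ask only that no set holding about one training point be isolated from the rest of the distribution. Bounded smooth activations are treated with arbitrary labels, and general activations, including ReLU, with random teachers. The answer is governed by one equation that assigns a weight to each input and a matrix to each neuron. Over the class of bounded Lipschitz feature maps, our condition on the inputs is necessary as well as sufficient. We also determine when generalized cross-validation remains exact.

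## 1. Introduction

A single-hidden-layer network with as many neurons as samples can be heavily overparameterized and still behave differently from its infinite-width limit. Adlam and Pennington (2020), henceforth AP, made this precise for regression with the NTK (Jacot et al., 2018). Their Theorem 1 expresses the training and test errors through two scalars. It exhibits a peak beyond the interpolation threshold and shows that generalized cross-validation (GCV) is asymptotically exact.

That theorem assumes standard Gaussian inputs of dimension proportional to the sample size, so that each nonlinearity can be replaced by a linear map plus noise. Data with clusters, dominant directions, uneven norms or nonlinear latent structure need not allow this replacement. Different samples then have different influence on the fit, and so do different neurons.

We extend the theorem to such data without linearizing the activation. Samples and neurons are treated as points of one random system, and the two scalars become a function on that system.

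### 1.1. Our Contributions

1. We find the asymptotic training and test error of NTK regression for general input distributions, with no condition on the dimension (Theorem 1). The setting of AP's theorem is a special case.
2. For bounded Lipschitz feature maps, we characterize the input distributions on which the errors always have deterministic equivalents (Theorem 2).
3. We show that GCV is exact for all bounded noise labels if and only if the sample weight is asymptotically constant, and that this can fail (Corollary 1).

### 1.2. Related Work

The error of random feature regression is known for isotropic data at proportional and polynomial scalings (Mei and Montanari, 2022; Hu et al., 2024). It is also known for several structured models (Mel and Pennington, 2022; Schröder et al., 2024; Dabo and Bigot, 2025). Wen et al. (2025) identify and correct a failure of Gaussian equivalence at quadratic scaling. For the first-layer NTK on isotropic data, Montanari and Zhong (2022) treat the overparameterized phase, and Benigni and Paquette (2025) find the spectrum at the interpolation scale.

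The closest rigorous result is the dimension-free equivalent of Defilippis et al. (2024), which builds on Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024). It assumes a Hanson–Wright inequality for the singular functions of the feature map, which its authors note excludes many nonlinear settings. Concentration of quadratic forms also underlies the recent results of Fan et al. (2026), Ma and Misiakiewicz (2026) and Cheng (2026). In our setting these forms need not concentrate. Those works give rates, whereas we prove only convergence.

Several of our ideas have antecedents. Malzahn and Opper (2001) used a replica approximation to derive an input-dependent self-consistent equation for a fixed kernel, together with relations between training and test error. Our equations are a finite-width counterpart of theirs. Sample-dependent weights occur for elliptical designs in El Karoui (2018), and neuron-dependent weights occur for random biases in Adlam et al. (2019). Our stability estimates adapt ideas of Louart and Couillet (2018) and Ajanki et al. (2019). Like Mei and Montanari (2022), we obtain errors by differentiating a perturbed problem.

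## 2. Preliminaries

### 2.1. Problem Setup and Notation

We observe $m$ independent copies of $(x,y)\in\mathbb R^{n_0}\times\mathbb R$, where $x$ has law $\mu$. Our $x$ is AP's input divided by $\sqrt{n_0}$. The dimension $n_0$ and the law of $(x,y)$ may depend on $m$. We let $m\to\infty$ with a fixed ridge $\gamma>0$ and a width $n_1$ satisfying $B^{-1}\le n_1/m\le B$ for a constant $B$. The errors of a predictor $\hat y$ are
$$E_{\rm train}=\frac1m\sum_i(y_i-\hat y(x_i))^2,\qquad E_{\rm test}=\mathbb E_{(x,y)}(y-\hat y(x))^2 .$$
Test labels include noise. We write $|\cdot|$ for the Euclidean or Frobenius norm.

### 2.2. Neural Tangent Kernel Regression

The initial network is $N_0(x)=n_1^{-1/2}\sum_k a_k\sigma(w_k\cdot x)$. The neurons $\theta_k=(a_k,w_k)$ are independent with law $\pi$, under which $w\sim\mathcal N(0,I_{n_0})$ is independent of $a$. The NTK is
$$K(x,x')=\frac1{n_1}\sum_k\varphi(x,\theta_k)^\top\varphi(x',\theta_k),\qquad \varphi(x,\theta)=\big(\sigma(w\cdot x),\ |a|\,\sigma'(w\cdot x)\,x\big),$$
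and $k_\infty=\mathbb EK$ is the infinite-width kernel. With $K$ also denoting the Gram matrix and $K_x=K(X,x)$, the predictor is
$$\hat y(x)=\nu N_0(x)+(Y-\nu N_0(X))(K+\gamma I)^{-1}K_x .$$
Here $\nu=0$ for a centered network and $\nu=1$ otherwise.

**Assumption 1.** We have $\mathbb Ey^4\le B$, and one of the following holds.

**(a) Arbitrary labels.** The inputs satisfy $|x|\le B$, the functions $\sigma,\sigma'$ are bounded and Lipschitz, and $a$ has a fixed compactly supported law.

**(b) General activations.** The inputs satisfy $B^{-1}\le|x|\le B$, and $a\sim\mathcal N(0,\sigma_a^2)$. The activation is differentiable almost everywhere, with $|\sigma(z)|+|\sigma'(z)|\le Be^{B|z|}$. The labels are $y=f(x)+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2)$ and an independent random teacher $f$, drawn once. For every $\epsilon>0$ there is $\Lambda$ such that, for large $m$, we can write $f=f_1+f_2+f_3$ with kernels $k_i(x,x')=\mathbb E_f[f_i(x)f_i(x')]$ obeying
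$$k_1\preceq\Lambda k_\infty,\qquad k_2(x,x)\le\Lambda,\quad \|k_2\|_{L^2(\mu)\to L^2(\mu)}\le\frac\Lambda m,\qquad \mathbb E_xk_3(x,x)\le\epsilon. \tag{1}$$

Condition (1) is designed for AP's teacher, a Gaussian-weight network with activation $\sigma_T$ of at most exponential growth. Whatever the teacher's width, (1) holds in each of these cases (Sec. S5):

- $\sigma_T=\sigma$, for any inputs;
- any $\sigma_T$, if $\sigma$ is not a polynomial and the inputs have unit norm and one fixed nonzero coordinate, which provides biases;
- any $\sigma_T$ of Gaussian mean zero, for AP's inputs.

## 3. Isolated Clusters

Suppose a set of probability $1/m$ lies far from the rest of the distribution. It receives an approximately Poisson number of samples, and no neighbors average out that fluctuation. We exclude exactly this situation. Let $U^\delta$ denote the closed $\delta$-neighborhood of $U$.

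**Assumption 2.** The sequence $\mu$ has *no isolated clusters*: for every $\delta>0$,
$$\inf\{m\,\mu(U^\delta):\ U\text{ closed},\ m\,\mu(U)\ge\delta\}\longrightarrow\infty .$$

In Sec. S5 we verify this for the following inputs.

1. $x=G_m(\xi,z)$, where $\xi$ has a fixed law on a compact metric space and $z$ is an independent standard Gaussian vector of any dimension. The map $G_m$ is $O(1)$-Lipschitz in $\xi$ and $o(\sqrt{\log m})$-Lipschitz in $z$.
2. Inputs with independent coordinates bounded by $B/\sqrt{n_0}$, when $n_0/\log m\to\infty$.
3. Finite mixtures of these with fixed weights.

AP's inputs belong to the first family, with Lipschitz constant $n_0^{-1/2}$. That family also contains outputs of Lipschitz generative networks, noisy manifolds, and Gaussians with any covariance of bounded trace. Projecting onto a ball keeps an input law in the family.

## 4. Overview of Techniques

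### 4.1. One Linear System for Samples and Neurons

Let $S$ be the disjoint union of the data space and the neuron space, with the measure $M=m\,\mathrm{Law}(x,y)+n_1\pi$. A function on $S$ takes scalar values on data and feature-space values on neurons. Define
$$A((x,y),\theta)=-A(\theta,(x,y))^\top=\frac{\varphi(x,\theta)^\top}{\sqrt{\gamma n_1}},\qquad b(x,y)=y,\qquad b(\theta)=\nu\sqrt\gamma\,(a,0,\dots,0)^\top,$$
and set $A=0$ between points on the same side. Let $\mathcal A$ be the antisymmetric operator on $L^2(M)$ with kernel $A$. Write $A_s=A(\cdot,s)$ and $b'^*b=\int b'^\top b\,dM$.

Let $\omega=(s_i)$ list the samples and neurons, and let $A_\omega,b_\omega$ be the corresponding restrictions. Set
$$G=(I+A_\omega)^{-1},\qquad u=Gb_\omega,\qquad v_\omega(s)=b(s)-\sum_iA(s,s_i)u_i. \tag{2}$$
Eliminating the neuron coordinates shows that $v_\omega(x,y)=y-\hat y(x)$.

### 4.2. Delocalization in Place of Gaussian Equivalence

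After normalizing $b$, the effect of adding a point $s$ is governed by $|v_\omega(s)|^2$, whose mean is $O(1/m)$. We show that this function is nearly Lipschitz, in any dimension. If it were large on a set of probability $1/m$, Assumption 2 would make it large on a much bigger set, contradicting its mean.

Consequently no single point matters, and bilinear forms in $G$ concentrate. A resolvent identity then identifies their means. The errors follow by giving a small extra weight to the training set or to a validation set.

## 5. Asymptotic Training and Test Error

We now state the results, which are proved in the Supplemental Material. A *weight* is a bounded measurable function on $S$ whose values are positive numbers on data and positive definite matrices on neurons.

**Proposition 1.** Under Assumption 1, exactly one weight $q$ satisfies
$$q(s)^{-1}=I+A_s^*\,q\,(I+\mathcal Aq)^{-1}A_s\qquad(s\in S). \tag{3}$$

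Its value at a data point depends only on $x$, and we denote it by $h(x)$. Put $\bar v=(I+\mathcal Aq)^{-1}b$ and $D_s=(I+\mathcal Aq)^{-1}A_s$. Let $\Gamma$ be the limit of the iteration, started from zero, of the linear equation
$$\Gamma(s)=\bar v(s)\bar v(s)^\top+D_s^*\,q\,\Gamma\,q\,D_s. \tag{4}$$

**Theorem 1.** Under Assumptions 1 and 2, for $\nu\in\{0,1\}$ and any sequence $n_0$,
$$\mathbb E\Big|E_{\rm train}-\mathbb E_{(x,y)}\big[h(x)^2\,\Gamma(x,y)\big]\Big|\to0,\qquad \mathbb E\Big|E_{\rm test}-\mathbb E_{(x,y)}\big[\Gamma(x,y)\big]\Big|\to0. \tag{5}$$
In case (b), $\Gamma$ is computed for the realized teacher, and the outer expectation includes the teacher.

**Remark 1.** For $\nu=0$, the restriction of $\bar v$ to data is the residual of a population ridge regression with sample weights $h$ and kernel $\mathbb E_\theta[\varphi(x,\theta)^\top q(\theta)\varphi(x',\theta)]$. The second term of (4) describes how fluctuations pass among samples and neurons.

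The proof applies beyond this architecture. Call a sequence of finite-dimensional feature maps *admissible* if:

- $|\varphi|$ is uniformly bounded;
- the maps $x\mapsto\varphi(x,\cdot)\in L^2(\pi)$ and $\theta\mapsto\varphi(\cdot,\theta)\in L^2(\mu)$ are uniformly Lipschitz;
- $\pi$ has no isolated clusters.

The features of Assumption 1(a) are admissible.

**Theorem 2.** For $\nu=0$ and any sequence of input laws $\mu$, the following are equivalent.

1. $\mu$ has no isolated clusters.
2. Equation (5) holds for all admissible feature maps and all labels with bounded fourth moments.
3. For every admissible feature map, with labels $y\equiv1$, there are deterministic numbers $e_m$ such that $E_{\rm train}-e_m\to0$ in probability.

## 6. Test Error in Special Cases

### 6.1. Isotropic Gaussian Inputs

Let $x\sim\mathcal N(0,I/n_0)$, with $\phi=n_0/m$ and $\psi=n_0/n_1$ fixed. Conditioning on $1/2\le|x|\le2$ changes $\mu$ by $O(e^{-cm})$ in total variation. This preserves Assumption 2. It changes the errors by $o_P(1)$, because the fourth moment of a test residual is polynomially bounded in $m$. Case (b) of Theorem 1 therefore covers AP's setting.

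As a consistency check, not used in any proof, insert AP's linearized kernels in (3), with $h=\gamma\tau_1$ and $q(\theta)=\mathrm{diag}(g,I)$. In terms of their constants $\eta,\eta',\zeta$, one obtains
$$g^{-1}=1+\tfrac\psi\phi\big[(\eta-\zeta)\tau_1+\zeta\tau_2\big],\qquad \phi(\tau_1-\tau_2)=\zeta(g+\sigma_a^2)\tau_1\tau_2,$$
$$1=\tau_1\big[\gamma+g(\eta-\zeta)+\sigma_a^2(\eta'-\zeta)\big]+\zeta(g+\sigma_a^2)\tau_2 .$$
Eliminating $g$ gives the two equations of their Proposition 1.

### 6.2. Generalized Cross-Validation

Let $\mathrm{GCV}=E_{\rm train}\big/\big(\frac\gamma m\operatorname{tr}(K+\gamma I)^{-1}\big)^2$ and $\bar h=\mathbb E_xh(x)$. For constant $h$, (5) gives AP's identity $E_{\rm test}=\bar h^{-2}E_{\rm train}+o_P(1)$. There is a converse.

**Corollary 1.** Suppose Assumptions 1(a) and 2 hold and $\nu=0$. Then $\mathrm{GCV}-E_{\rm test}\to0$ in probability for all uniformly bounded labels with $\mathbb E[y\mid x]=0$ if and only if $\mathbb E_x|h(x)-\bar h|\to0$.

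For an example of failure, take $\sigma=\tanh$. Let $x=0$ with probability $1/2$, and otherwise let $x$ be uniform on $\{\pm m^{-1/2}\}^m$. Then $h(0)=1$. On the other hand, $\operatorname{tr}K\ge cm$ with high probability and $\mathbb E\operatorname{tr}K^2\le Cm$, so Cauchy–Schwarz and (S13) below keep $\bar h$ bounded away from one.

### 6.3. ReLU with Arbitrary Labels

Case (b) needs some restriction on the labels. Take ReLU, $\nu=0$ and $n_1=m$, and let the inputs be two equally likely unit vectors at angle $1/m$, labeled $\pm1$. Assumption 2 holds. Let $Q$ be the sum of $a_k^2$ over the neurons that separate the two vectors. The squared distance between their tangent features is $Q/m+O_P(m^{-2})$, and solving the two-dimensional regression gives
$$E_{\rm test}=\big(\gamma/(\gamma+Q/4)\big)^2+o_P(1).$$
The number of separating neurons is asymptotically Poisson, so this error remains random.

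## 7. Conclusion

At widths proportional to the sample size, exact error formulas for the NTK do not require Gaussian data or any relation between dimension and sample size. Our results assume bounded input norms and a fixed positive ridge, and their error is an additive $o(1)$. They do not describe the decay rate of a vanishing error or widths much smaller than $m$.

# Supplemental Material

Write $n=M(S)$, and let $\|\cdot\|$ be the operator norm. For functions on $S$, set $\|b\|_2^2=\int|b|^2dM$ and $\|p\|_\infty=\sup_s\|p(s)\|$, and let $\|p\|_1$ be the $M$-integral of the trace norm. The constants $c,C$ do not depend on $m$ or on any dimension.

## S1. The self-consistent equation

### S1.1. Identities

Let $J=1$ on data and $J=-1$ on neurons, so that $\mathcal A^*=-\mathcal A=J\mathcal AJ$ and $JA_s=-J(s)A_s$. For a weight $p$, put $\hat{\mathcal A}=p^{1/2}\mathcal Ap^{1/2}$ and
$$R_p=p(I+\mathcal Ap)^{-1}=p^{1/2}(I+\hat{\mathcal A})^{-1}p^{1/2},\qquad D^p_s=(I+\mathcal Ap)^{-1}A_s,\qquad \ell_p(s)=A_s^*R_pA_s .$$
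Since $\hat{\mathcal A}$ is antisymmetric, the inverses exist, $\|R_p\|\le\|p\|_\infty$, and $R_p^*=JR_pJ$. The value of $D^p_s$ at $z$ is $D^p(z,s)=A(z,s)+A_z^*R_pA_s$. The contraction $\hat D^p=I-(I+\hat{\mathcal A})^{-1}$ has kernel $p(z)^{1/2}D^p(z,s)p(s)^{1/2}$. We have
$$D^p(z,s)^\top=J(z)J(s)D^p(s,z),\qquad \ell_p(s)=D_s^{p*}\,p\,D^p_s. \tag{S1}$$
For the second identity, substitute $A_s=(I+\mathcal Ap)D_s^p$ into the symmetric matrix $\ell_p(s)=A_s^*pD^p_s$ and take symmetric parts. For any two weights, the resolvent identity gives
$$R_p-R_q=J\big((I+\mathcal Ap)^{-1}\big)^*J(p-q)(I+\mathcal Aq)^{-1},\qquad \ell_p(s)-\ell_q(s)=-J(s)D_s^{p*}J(p-q)D_s^q. \tag{S2}$$

Equation (3) reads $q^{-1}=I+\ell_q$. With $\varrho(s)=1+\|A_s\|_2^2$, every solution satisfies
$$\varrho^{-1}I\preceq q\preceq I,\qquad \operatorname{tr}(I-q)\le\operatorname{tr}\ell_q\le\varrho .$$
In all our settings $\varrho$ is bounded on data. For admissible features it is bounded everywhere.

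### S1.2. The operator $\mathcal P$

For a solution $q$, write $\hat D=\hat D^q$. On functions with symmetric matrix values, define
$$(\mathcal Pd)(s)=\int\hat D(z,s)^\top d(z)\hat D(z,s)\,dM(z).$$
By (S1), $\mathcal P$ preserves positivity, is symmetric for the pairing $\int\operatorname{tr}(dd')\,dM$, and satisfies $\mathcal PI=I-q$. It is therefore a contraction for $\|\cdot\|_\infty$ and $\|\cdot\|_1$, with factor $1-c$ if $\varrho$ is bounded.

Let $\bar E$ be either prediction in (5). On data, let $\chi=h$ for the training error and $\chi=1/h$ for the test error. On neurons, let $\chi=0$. Put $\hat v=q^{1/2}\bar v=(I-\hat D)q^{1/2}b$. Equation (4) says that $q^{1/2}\Gamma q^{1/2}=\sum_{k\ge0}\mathcal P^k(\hat v\hat v^\top)$, so
$$m\bar E=\hat v^*W\hat v,\qquad W=\sum_{k\ge0}\mathcal P^k\chi. \tag{S3}$$
Since $0\preceq\chi\preceq Cq=C(I-\mathcal PI)$, telescoping gives, for all $L\ge0$,
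$$0\preceq\sum_{k\ge L}\mathcal P^k\chi\preceq C\,\mathcal P^LI\preceq CI. \tag{S4}$$
In particular, $\bar E\le C\|b\|_2^2/m$.

### S1.3. Existence and stability

**Lemma S1.** If $\varrho\le C$, then (3) has a unique solution $q$. Suppose also that $\|p\|_\infty,\|p^{-1}\|_\infty\le C$ and that $\mathcal E=p^{-1}-I-\ell_p$ satisfies $\|\mathcal E\|_\infty\le1$. Then $\|p-q\|_\infty\le C'\|\mathcal E\|_\infty$.

*Proof.* Let $q$ be a solution, and set $e=p^{-1/2}(p-q)q^{-1/2}=p^{1/2}(q^{-1}-p^{-1})q^{1/2}$. By (S2) and (S1),
$$e(s)=J(s)\int\hat D^p(z,s)^\top J(z)e(z)\hat D(z,s)\,dM(z)-(p^{1/2}\mathcal Eq^{1/2})(s), \tag{S5}$$
$$\int\hat D^p(z,s)^\top\hat D^p(z,s)\,dM(z)=(I-p-p^{1/2}\mathcal Ep^{1/2})(s). \tag{S6}$$
The right side of (S6) is at most $I$. The corresponding integral for $q$ equals $I-q\preceq(1-c)I$. Cauchy–Schwarz gives
$$\|e\|_\infty\le\sqrt{1-c}\,\|e\|_\infty+C\|\mathcal E\|_\infty,$$
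which proves stability and uniqueness.

For existence, fix $m$ and replace $A$ by $\tau A$, with $\tau\in[0,1]$. At $\tau=0$ the solution is $I$. By (S2), the derivative of $p\mapsto(I+\ell_p)^{-1}$ at a solution is conjugate to $\mathcal P$ through $d\mapsto Jq^{1/2}dq^{1/2}$. The implicit function theorem in $\|\cdot\|_\infty$ shows that the set of solvable $\tau$ is open. By stability, solutions are Lipschitz in $\tau$, so this set is also closed. ∎

## S2. The sampled resolvent

In Secs. S2.2 and S2.3, the features are admissible and Assumption 2 holds. We allow a second group of $m$ independent data points, with its own copy of the data space in $S$. We also allow the features of each data group to be multiplied by a constant in $[0,2]$. If $P_i$ is the law of $s_i$, then $M=\sum_iP_i$.

Here $b$ is any deterministic function on $S$, with any number of columns, and $v^b_\omega$ is defined by (2). Let $D_\omega(\cdot,s)$ be this function for $b=A_s$, and set $F_\omega(b',b)=b'^\top_\omega Gb_\omega$. Section S1.1 applies to counting measure on $\omega$ with $p=I$. In particular, $\|G\|\le1$ and $D_\omega(s,s)=F_\omega(A_s,A_s)\succeq0$.

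### S2.1. Removing one or two points

A subscript $-i$ means that $s_i$ is removed. Schur's formula gives
$$G_{ii}=(I+D_{-i}(s_i,s_i))^{-1},\qquad u_i=G_{ii}v_{-i}(s_i),\qquad v_\omega=v_{-i}-D_{-i}(\cdot,s_i)u_i, \tag{S7}$$
$$(G_{ji})_{j\ne i}=-G_{-i}A(\omega_{-i},s_i)G_{ii},\qquad F_\omega-F_{-i}=J(s_i)\,v^{Jb'}_{-i}(s_i)^\top G_{ii}\,v^b_{-i}(s_i). \tag{S8}$$

**Lemma S2.** In any configuration, let $i,j$ range over the points of one side, and put $\beta=1+\max_i|A(\omega,s_i)|^2$. Write $v_{ij}=v_{-i,-j}(s_i)$ and $d_{ij}=D_{-i,-j}(s_i,s_j)$. With constants polynomial in $\beta$,
$$\sum_i|v_{-i}(s_i)|^2\le C_\beta|u|^2,\qquad \sum_{i\ne j}|v_{ij}|^2|v_{ji}|^2\le C_\beta|u|^4 .$$
On the data side, if $b$ has one column, then also $\big|\sum_{i\ne j}v_{ij}d_{ij}v_{ji}\big|\le C_\beta|u|^2$.

*Proof.* The first bound follows from (S7). Let $H$ be the inverse of the $\{i,j\}$ block of $G$. Schur's formula gives
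$$H=I+[D_{-i,-j}(s_k,s_l)]_{k,l\in\{i,j\}},\qquad I\preceq H\preceq2\beta I,\qquad \binom{v_{ij}}{v_{ji}}=H\binom{u_i}{u_j}.$$
Moreover, $H_{ij}=-G_{ii}^{-1}G_{ij}H_{jj}$ and $H_{ii}=G_{ii}^{-1}(I-G_{ij}H_{ji})$. Hence
$$v_{ij}=G_{ii}^{-1}u_i+O_\beta\big(\|G_{ij}\|(|u_i|+|u_j|)\big),\qquad d_{ij}=-G_{ii}^{-1}G_{ij}G_{jj}^{-1}+O_\beta(\|G_{ij}\|^2).$$
It follows that
$$|v_{ij}|^2|v_{ji}|^2\le C_\beta\big(|u_i|^2|u_j|^2+\|G_{ij}\|^2(|u_i|^4+|u_j|^4)\big).$$
By (S8), $\sum_{j\ne i}\|G_{ij}\|^2\le\beta$, which gives the second bound. In the scalar case,
$$v_{ij}d_{ij}v_{ji}=-\frac{u_i}{G_{ii}^2}\,G_{ij}\,\frac{u_j}{G_{jj}^2}+O_\beta\big(G_{ij}^2(u_i^2+u_j^2)\big).$$
Summing and using $\|G\|\le1$ gives the third. ∎

### S2.2. Delocalization

**Lemma S3.** Uniformly over $b$ with $\sup_s|b(s)|\le n^{-1/2}$, we have $\sum_i\mathbb E|v_{-i}(s_i)|^4\to0$.

*Proof.* Fix $i$, and put $P=P_i$ and $\Phi(s)=|b(s)-v_{-i}(s)|^2\le C$. It suffices to show that $n\,\mathbb E\int\Phi^2dP\to0$.

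Let $T=n\int\Phi\,dP$. Adjoin two independent points of law $P$ to $\omega_{-i}$. Exchangeability within their group and the second bound of Lemma S2 give $\mathbb ET^2\le C$.

*Approximation by a Lipschitz function.* Let $\Xi(s)=A(\omega_{-i},s)A(\omega_{-i},s)^\top$. Then $\Phi=\langle X_0,\Xi\rangle$, where $X_0=uu^\top$ is computed on $\omega_{-i}$ and $|X_0|\le1$. Fix $\eta\in(0,1)$, and let $r=2\lceil\log m\rceil$, with conjugate exponent $r'$. Choose a matrix $X$ minimizing
$$\|\Phi-\langle X,\Xi\rangle\|_{L^r(P)}^2+\eta^2|X|^2 .$$
Comparison with $X_0$ gives $\|\Phi-\langle X,\Xi\rangle\|_{L^r}\le\eta$. The first-order condition then gives $X=\int\Xi\,\rho\,dP$ for a function $\rho$ with $\|\rho\|_{L^{r'}}\le1/\eta$. Thus
$$\langle X,\Xi(s)\rangle=\int\kappa_\omega(s,z)\rho(z)\,dP(z),\qquad \kappa_\omega(s,z)=|A(\omega_{-i},s)^\top A(\omega_{-i},z)|^2 .$$

Let $\kappa(s,z)=|A_s^*A_z|^2$ and $\Psi=\int\kappa(\cdot,z)\rho(z)\,dP(z)$. By admissibility, $\Psi$ is a $(C_0/\eta)$-Lipschitz function of $x$ or $\theta$, for some $C_0\ge1$.

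The matrix inside $\kappa_\omega$ is a sum of independent terms of norm $O(1/n)$, with mean $A_s^*A_z$. Its distance from the mean has expectation $O(n^{-1/2})$, so the bounded differences inequality gives
$$\mathbb E\|\kappa_\omega-\kappa\|_{L^r(P\otimes P)}\le C\sqrt{r/n}.$$
Let $\Omega$ be the event that this norm is at most $\eta^2$ and that $T\le T_0$, where $T_0$ is fixed. Then $\mathbb P(\Omega^c)\le C/T_0^2+o(1)$. On $\Omega$, Hölder's inequality gives $\|\Phi-\Psi\|_{L^r}\le2\eta$, and hence
$$P(|\Phi-\Psi|>6\eta)\le3^{-r}\le m^{-2}.$$

*Use of the neighborhood condition.* Let $U=\{\Psi\ge8\eta\}$ and $\delta=\eta^2/C_0$. We have $\Psi\ge7\eta$ on $U^\delta$. On $\Omega$, therefore,
$$P(U^\delta)\le P(\Phi\ge\eta)+m^{-2}\le T_0/(\eta n)+m^{-2}.$$
Since the law of $x$ or $\theta$ has no isolated clusters, $mP(U)<\delta$ for all large $m$. Thus $nP(\Phi>14\eta)\le C\eta$, and $n\int\Phi^2dP\le14\eta T+C\eta$ on $\Omega$.

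Off $\Omega$, use $n\int\Phi^2dP\le CT$ and Cauchy–Schwarz. Altogether,
$$n\,\mathbb E\int\Phi^2dP\le C\eta+C/T_0+o(1).$$
Let $\eta\to0$ and $T_0\to\infty$. ∎

### S2.3. Deterministic equivalent

**Lemma S4.** Uniformly over $b,b'$ bounded by $n^{-1/2}$, we have $\mathbb E|F_\omega(b',b)-b'^*R_qb|^2\to0$.

*Proof.* The Efron–Stein inequality, (S8) and Lemma S3 give
$$\mathbb E|F_\omega-\mathbb EF_\omega|^2\le\sum_i\mathbb E|F_\omega-F_{-i}|^2\to0 .$$
Define $p(s)=(I+\mathbb ED_\omega(s,s))^{-1}$, so that $cI\preceq p\preceq I$. Since $|A(z,s)|\le Cn^{-1/2}$, the preceding estimate applies to $b=b'=A_s$. Hence
$$\Delta_i(s)=(I+D_{-i}(s,s))^{-1}-p(s)\qquad\text{satisfies}\qquad\sup_{i,s}\mathbb E|\Delta_i(s)|^2\to0. \tag{S9}$$

Let $\bar b=(I+\mathcal A^*p)^{-1}b'$, so that $p\bar b=R_p^*b'$ and $\|\bar b\|_2\le C$. Substituting $b'=\bar b+\mathcal A^*p\bar b$ into $F_\omega=\sum_ib'(s_i)^\top u_i$ and using (2) gives
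$$F_\omega-b'^*R_pb=\sum_i\bar b(s_i)^\top u_i-\int\bar b^\top p\,v_\omega\,dM .$$
By (S7), the expectation of this expression is
$$\sum_i\int\bar b(s)^\top\,\mathbb E\big[\Delta_i(s)v_{-i}(s)+p(s)D_{-i}(s,s_i)u_i\big]\,dP_i(s).$$
The first part tends to zero by Cauchy–Schwarz, (S9) and Lemma S2. For the second, exchangeability gives $\mathbb E|u_i|^2\le C/n$. Likewise, (S1) and Lemma S2 applied to $A_s$ give $\mathbb E|D_{-i}(s,s_i)|^2\le C/n$. The second part is therefore at most $Cn^{-1}\int|\bar b|\,dM\le Cn^{-1/2}$.

We have shown that $\mathbb EF_\omega-b'^*R_pb\to0$ uniformly. Taking $b=b'=A_s$ gives $\|p^{-1}-I-\ell_p\|_\infty\to0$. Lemma S1 then gives $\|p-q\|_\infty\to0$, and (S2) gives $\|R_p-R_q\|\to0$. ∎

## S3. Exact asymptotics for admissible features

Now $b$ has one column. Assume first that $|b|\le1$. For small $t>0$, perturb the system in one of two ways.

- *Training error:* multiply the features and labels of the training points by $\sqrt{1+t}$.
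- *Test error:* add $m$ validation points, with features and labels multiplied by $\sqrt t$.

Let $\mathcal L_t$ be $F_\omega(Jb,b)$ for the perturbed system, and let $\bar{\mathcal L}_t$ be its deterministic equivalent. By Lemma S4, $\mathbb E|\mathcal L_t-\bar{\mathcal L}_t|=o(m)$ for each fixed $t\ge0$ in this range.

### S3.1. The random difference quotient

Write $A_\omega=\left(\begin{smallmatrix}0&Z\\-Z^\top&0\end{smallmatrix}\right)$ and $b_\omega=(\mathbf y,\alpha_0)$. Then
$$F_\omega(Jb,b)=\min_\alpha\big\{|\mathbf y-Z\alpha|^2+|\alpha-\alpha_0|^2\big\}-|\alpha_0|^2 .$$
Each perturbation adds $t$ times the squared error on a set $V$, which is the training set or the validation set. Let $v_V$ and $D_V\succeq0$ be the restrictions of the unperturbed $v_\omega$ and $D_\omega$ to $V$. Completing the square gives $\mathcal L_t-\mathcal L_0=t\,v_V^\top(I+tD_V)^{-1}v_V$. Hence
$$0\le|v_V|^2-t^{-1}(\mathcal L_t-\mathcal L_0)\le t\,v_V^\top D_Vv_V .$$

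For the training set, $D_V=Z(I+Z^\top Z)^{-1}Z^\top\preceq I$. For the validation set, let $s,s'$ be fresh data points. Then
$$\mathbb E\,v_V^\top D_Vv_V=m\,\mathbb E[v_\omega(s)^2D_\omega(s,s)]+m(m-1)\,\mathbb E[v_\omega(s)D_\omega(s,s')v_\omega(s')]\le Cm,$$
by exchangeability and Lemma S2, applied with $m+1$ and $m+2$ samples. Let $\mathbb E_V$ average over the validation points, if there are any. For either error $E$, we obtain
$$\mathbb E\big|E-(tm)^{-1}\mathbb E_V(\mathcal L_t-\mathcal L_0)\big|\le Ct. \tag{S10}$$

### S3.2. The deterministic difference quotient

Let $q_t$ solve (3) for the perturbed system. Let $\lambda\in\{1,1+t,t\}$ be the squared multiplier of each group. Set $p=\lambda q_t$, summed over the copies of the data space. Direct substitution shows that the perturbed $\ell$ equals $\lambda\ell_p$ and that $\bar{\mathcal L}_t=(Jb)^*R_pb$, where $\ell_p$ and $R_p$ use the unperturbed kernel.

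Thus $p=(I+\ell_p)^{-1}$ on neurons. On data, in the two respective cases,
$$p=\frac{1+t}{1+(1+t)\ell_p}\qquad\text{or}\qquad p=\frac1{1+\ell_p}+\frac t{1+t\ell_p}.$$
Lemma S1 gives $\|p-q\|_\infty=O(t)$, and so $(I+\mathcal Ap)^{-1}=p^{-1}R_p$ changes by $O(t)$ in norm. Put $d=Jq^{-1/2}(p-q)q^{-1/2}$. Expanding the equations for $p$ with (S2) gives
$$d=\mathcal Pd+t\chi+O(t^2)\qquad\text{in }\|\cdot\|_\infty .$$
Hence $d=tW+O(t^2)$. By (S2) and (S3),
$$\bar{\mathcal L}_t-\bar{\mathcal L}_0=\hat v^*d\,\hat v+O(t^2m)=tm\bar E+O(t^2m). \tag{S11}$$

### S3.3. Conclusion of the argument

Equations (S10) and (S11) give $\mathbb E|E-\bar E|\le Ct+o(1)/t$. Letting $m\to\infty$ and then $t\to0$ proves (5), uniformly over $|b|\le1$.

Both $E$ and $\bar E$ are nonnegative quadratic forms in $b$. Their expectations are at most $C\|b\|_2^2/m$, by Lemma S2 and (S4). Truncating $b$ therefore extends the convergence uniformly to all $b$ with $\int|b|^4dM\le n$. By homogeneity,
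$$\mathbb E|E-\bar E|\le o(1)\Big(n^{-1}\int|b|^4dM\Big)^{1/2}, \tag{S12}$$
where $o(1)$ does not depend on $b$. This proves case (a) of Theorem 1 and the implication $1\Rightarrow2$ of Theorem 2.

## S4. Exact asymptotics for general activations

Assume case (b). Parametrize data points by $(x,\varepsilon)$, so that only $b$ depends on the teacher. Choose bounded Lipschitz functions $\sigma_j,\dot\sigma_j$ within $1/j$ of $\sigma,\sigma'$ in $L^j(\mathcal N(0,B^2))$, and set
$$\varphi_j(x,\theta)=\big(\sigma_j(w\cdot x),\ \min(|a|,j)\,\dot\sigma_j(w\cdot x)\,x\big).$$
Each $\varphi_j$ is admissible. The density of $w\cdot x$ is at most $B^2$ times that of $\mathcal N(0,B^2)$. Thus $\mathbb E_\theta|\varphi-\varphi_j|^2\to0$ uniformly in $x$ and $m$. Every moment of $|\varphi|$ and $|\varphi_j|$ under $\pi$ is bounded uniformly in $x,m,j$. Consequently every moment of $\varrho$ under $M/n$ is uniformly bounded for all these feature maps.

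### S4.1. Continuity of the weights

**Lemma S5.** Consider a sequence of pairs of kernels $A,A^\circ$, with solutions $q,q^\circ$. Suppose that every moment of $\varrho+\varrho^\circ$ under $M/n$ is bounded, and that $\|\mathcal A-\mathcal A^\circ\|_{\rm HS}^2/n\to0$. Then $|q-q^\circ|\to0$ in $M/n$-measure, and $\|\hat D-\hat D^\circ\|_{\rm HS}^2/n\to0$.

*Proof.* Call a function *negligible* if it tends to zero in measure and is bounded by a fixed polynomial in $\varrho+\varrho^\circ$. Its integral is then $o(n)$.

Use (S5) and (S6) for the kernel $A$ and the weight $p=q^\circ$. The resolvent identity gives $\|\hat D^p-\hat D^\circ\|_{\rm HS}\le\|\mathcal A-\mathcal A^\circ\|_{\rm HS}$. Comparing (S6) with $\mathcal P^\circ I=I-q^\circ$ shows that $|\mathcal E|$ is negligible. Also $|e|\le\varrho+\varrho^\circ$. Pairing (S5) with $e$ gives
$$\begin{aligned}\|e\|_2^2&\le\tfrac12\iint\big(|\hat D^p(z,s)e(s)|^2+|e(z)\hat D(z,s)|^2\big)\,dM\,dM+o(n)\\&\le\|e\|_2^2-\tfrac12\|eq^{1/2}\|_2^2+o(n).\end{aligned}$$
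Since $q\succeq\varrho^{-1}I$, the function $|e|$ is negligible. So are $|q-q^\circ|$ and $\|q^{1/2}-(q^\circ)^{1/2}\|$. Finally,
$$\|\hat D-\hat D^\circ\|_{\rm HS}^2\le C\|\mathcal A-\mathcal A^\circ\|_{\rm HS}^2+C\int\varrho\,\|q^{1/2}-(q^\circ)^{1/2}\|^2\,dM=o(n).\qquad∎$$

The lemma does not require $n\to\infty$, so it also completes the proof of Proposition 1. At fixed $m$, the solutions for $\varphi_j$ are Cauchy in measure. Along a subsequence, the weights and the columns $A_s$ converge for almost every $s$, and the operators $\hat{\mathcal A}$ converge in Hilbert–Schmidt norm. The limit solves (3) almost everywhere, and (3) then defines it everywhere. Taking $A^\circ=A$ gives uniqueness.

Now average (S12) over the teacher. Choose $j(m)\to\infty$ so slowly that (5) holds for $\varphi^\circ=\varphi_{j(m)}$, with the original $b$. It remains to compare $\varphi$ with $\varphi^\circ$.

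Fix $\epsilon$, and write $b=b_0+b_1+b_2+b_3$. For $i\ge1$, $b_i$ equals $f_i$ on data and zero on neurons. The term $b_0$ contains the label noise and the neuron part of $b$.

### S4.2. Comparison of the predictions

We first show that $\|W(s)-W^\circ(s)\|\to0$ in measure. By Lemma S5 and Cauchy–Schwarz,
$$\|\chi-\chi^\circ\|_1=o(n),\qquad \|(\mathcal P-\mathcal P^\circ)d\|_1\le o(n)\|d\|_\infty .$$
By induction, corresponding terms of the two series (S3) differ by $o(n)$ in $\|\cdot\|_1$. For the tails, the sequence $\mathcal P^kI$ decreases, and telescoping gives
$$\sum_{k=1}^L\int\operatorname{tr}(q\,\mathcal P^kI)\,dM\le\int\operatorname{tr}(\mathcal PI)\,dM\le Cn .$$
Hence $\int\varrho^{-1}\operatorname{tr}(\mathcal P^LI)\,dM\le Cn/L$, and likewise for $\mathcal P^\circ$. By (S4), the tails are uniformly small in measure as $L\to\infty$. This proves the claim.

Let $\hat v_i=(I-\hat D)q^{1/2}b_i$. For $i=0,1,2$, we check that $\mathbb E_f\|\hat v_i-\hat v_i^\circ\|_2^2=o(n)$ and that $\mathbb E_f|\hat v_i(s)|^2$ is uniformly integrable under $M/n$.

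- **Noise and initialization.** The kernel does not depend on the sign of $\varepsilon$ or $a$. Thus $\hat v_0=q^{1/2}b_0$, and both claims follow.
- **The term $b_2$.** By (1), $\mathbb E_f\|Tb_2\|_2^2\le\Lambda\|T\|_{\rm HS}^2$ for every operator $T$. Together with $k_2(x,x)\le\Lambda$ and Lemma S5, this gives the first claim. It also gives $\mathbb E_f|\hat v_2(s)|^2\le C\Lambda\varrho(s)$.
- **The term $b_1$.** By (1), $\mathbb E_f\|Tb_1\|_2^2\le\gamma\Lambda\|T\mathcal A\|_{\rm HS}^2$. We have $(I-\hat D)q^{1/2}\mathcal A=\hat Dq^{-1/2}$, whose column at $z$ has squared norm at most $\varrho(z)$. By Lemma S5, its distance from the corresponding column for $\varphi^\circ$ is negligible, which gives the first claim. Next,
$$\mathbb E_f|\hat v_1(s)|^2\le\gamma\Lambda\int|\hat D(s,z)q(z)^{-1/2}|^2\,dM(z).$$
The part of this integral with $\varrho(z)\le L$ is at most $L\varrho(s)$. The rest integrates over $s$ to at most $\int_{\varrho>L}\varrho\,dM\le Cn/L$. This proves uniform integrability.

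Finally, $\mathbb E_f\|b_3\|_2^2\le\epsilon m$, and $W,W^\circ$ are bounded. Equation (S3) gives $\mathbb E_f|\bar E-\bar E^\circ|\le C\sqrt\epsilon+o(1)$. Hence $\mathbb E_f|\bar E-\bar E^\circ|\to0$.

### S4.3. Comparison of the errors

For both feature maps, Rosenthal's inequality and a union bound show that $\max_iK(x_i,x_i)$ has bounded moments of every order. Also $\mathbb E|b_\omega|^4\le Cm^2$. The constants in Lemma S2 are polynomial in $\beta$, so (S10) holds for both maps. It therefore suffices to prove $\mathbb E|\mathcal L_t-\mathcal L_t^\circ|=o(m)$ for fixed $t$.

In the perturbed system, let $\Delta=G-G^\circ$. Then $|\mathcal L_t-\mathcal L_t^\circ|\le|b_\omega||\Delta b_\omega|$, $\|\Delta\|\le2$, and $\mathbb E|\Delta|^2\le\mathbb E|A_\omega-A_\omega^\circ|^2=o(n)$.

Condition on the inputs and on all $(|a_k|,w_k)$, and let $\Sigma_i$ be the second-moment matrix of $(b_i)_\omega$. For $i=0,2$ we have $\mathbb E|\Sigma_i|^2=O(n)$. For $i=2$ this uses $\mathbb Ek_2(x,x')^2\le\Lambda^2/m$, a consequence of (1). Therefore
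$$\mathbb E|\Delta(b_i)_\omega|^2\le2\,\mathbb E\big[|\Delta||\Sigma_i|\big]=o(n)\qquad(i=0,2).$$

For $i=1$, condition (1) gives
$$\mathbb E|\Delta(b_1)_\omega|^2\le\gamma\Lambda n_1\,\mathbb E|\Delta A(\omega,\theta)|^2,$$
where $\theta$ is a fresh neuron. Adjoin $\theta$ as index $k$, and call the enlarged resolvent $G^+$. By (S8),
$$GA(\omega,\theta)=-(G^+_{jk})_{j\ne k}\,(G^+_{kk})^{-1}.$$
By exchangeability, the $k$th block columns of $G^+$ and $G^{\circ+}$ differ by $o(1)$ in mean square. Moreover, $\|(G^+_{kk})^{-1}\|\le1+|A(\omega,\theta)|^2$ has bounded moments, and likewise for $\varphi^\circ$. Hence $GA(\omega,\theta)-G^\circ A^\circ(\omega,\theta)\to0$ in probability, and in mean square by the moment bounds. Since $A(\omega,\theta)-A^\circ(\omega,\theta)\to0$ in mean square, so does $\Delta A(\omega,\theta)$.

The term $b_3$ contributes at most $C\epsilon n$, and $\epsilon$ is arbitrary. Thus $\mathbb E|\Delta b_\omega|^2=o(n)$, and $\mathbb E|E-E^\circ|\to0$. Together with Sec. S4.2, this proves case (b) of Theorem 1. ∎

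## S5. Remaining proofs

### S5.1. Proof of Theorem 2

The implication $2\Rightarrow3$ is immediate, so only $3\Rightarrow1$ remains. Suppose Assumption 2 fails. Along a subsequence, there are constants $\delta,T>0$ and closed sets $U$ with $m\mu(U)\ge\delta$ and $m\mu(U^\delta)\le T$.

Put $\xi(x)=(\delta-\mathrm{dist}(x,U))_+$. The scalar feature $\varphi(x,\theta)=\xi(x)+m^{-1/2}$ is admissible for any fixed point mass $\pi$. With $Q=\sum_i\xi(x_i)^2$,
$$\sum_i\varphi(x_i)^2=1+Q+o_P(1),\qquad \sum_i\varphi(x_i)=\sqrt m+O_P(1).$$
For $y\equiv1$, one-dimensional ridge regression gives
$$E_{\rm train}=1-\frac1{\gamma+1+Q}-\frac\gamma{(\gamma+1+Q)^2}+o_P(1).$$
The main term is strictly increasing in $Q$. Since $\mathbb P(Q=0)\ge(1-T/m)^m$ and $\mathbb P(Q\ge\delta^2)\ge1-e^{-\delta}$, no deterministic equivalent exists. ∎

### S5.2. Proof of Corollary 1

By (S7), (S9) and $\|p-q\|_\infty\to0$,
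$$\frac\gamma m\operatorname{tr}(K+\gamma I)^{-1}=\frac1m\sum_{i\le m}G_{ii}=\bar h+o_P(1). \tag{S13}$$
If $\mathbb E[y\mid x]=0$, then $\mathcal Aqb=0$, so $\bar v=b$. Apply (S3), by linearity, with $\chi=h-\bar h^2/h$ on data and $\chi=0$ on neurons. This gives
$$\bar h^2(\mathrm{GCV}-E_{\rm test})=\mathbb E_{(x,y)}[h(x)W(x)y^2]+o_P(1).$$
We may take $y$ to be a random sign times the indicator of $\{W>0\}$ or of $\{W<0\}$. The right side therefore vanishes for all the stated labels if and only if $\|W1_{\rm data}\|_1=o(n)$.

On neurons, $W=\mathcal PW$, so $\|W\|_1\le\|W1_{\rm data}\|_1+(1-c)\|W\|_1$. Since $\chi=(I-\mathcal P)W$, the three norms $\|W1_{\rm data}\|_1$, $\|W\|_1$ and $\|\chi\|_1$ are comparable. The last is comparable to $m\,\mathbb E_x|h-\bar h|$. ∎

### S5.3. The input distributions of Section 3

For the first family, suppose $\mu(U)\ge\delta/m$. By Fubini's theorem, there is $\xi_0$ in the support of $\xi$ such that $V=\{z:G_m(\xi_0,z)\in U\}$ has Gaussian measure at least $\delta/m$. Let $L_m$ be the Lipschitz constant in $z$, and put $r=\min(1,\delta/2L_m)$.

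Write $\delta/m=\mathbb P(Z>t)$ for a standard normal $Z$. Gaussian isoperimetry bounds the measure of $V^r$ below by
$$\mathbb P(Z>t-r)\ge e^{r(t-1)}\delta/m .$$
Here $t\sim\sqrt{2\log m}$, so $r(t-1)\to\infty$. We have $G_m(\xi,z)\in U^\delta$ whenever $z\in V^r$ and $\xi$ lies in a ball of fixed small radius around $\xi_0$. By compactness, such balls have probability bounded below. Hence $m\mu(U^\delta)\to\infty$ uniformly in $U$. This argument also covers the neuron laws of Assumption 1.

For the second family, the bounded differences inequality for the Hamming distance gives $\mu(U)(1-\mu(U^\delta))\le e^{-c(\delta)n_0}$, so $\mu(U^\delta)\to1$. For a mixture, some component gives $U$ mass at least $\delta/m$, and the property for that component suffices.

### S5.4. The teachers of Section 2

A teacher of any width has second-moment kernel $\mathbb E_w[\sigma_T(w\cdot x)\sigma_T(w\cdot x')]$ and bounded fourth moments. If $\sigma_T=\sigma$, this kernel is dominated by $k_\infty$, so we take $f_1=f$.

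For unit inputs with a constant coordinate $c_0\ne0$, obtain $f_1$ by truncating the Hermite series of $\sigma_T$, and let $f_3$ be the remainder. Choose a degree $l$ beyond the truncation at which $\sigma$ has a nonzero Hermite coefficient. Since $x\cdot x'\succeq c_0^2$ as kernels, the Schur product theorem gives, for $k\le l$,
$$(x\cdot x')^k\preceq c_0^{-2(l-k)}(x\cdot x')^l\preceq Ck_\infty .$$

For AP's inputs, take $f_2(x)=f(x/|x|)$ and $f_3=f-f_2$. Then $\mathbb Ek_3(x,x)=\mathbb E|\sigma_T(|x|Z)-\sigma_T(Z)|^2\to0$, by continuity of dilations in mean square. Writing $\hat x=x/|x|$, the kernel of $f_2$ is $\sum_{k\ge1}c_k^2(\hat x\cdot\hat x')^k$, with $\sum_kc_k^2<\infty$. Its linear term has operator norm $c_1^2/n_0$. The remaining terms have total Hilbert–Schmidt norm at most $C\big(\mathbb E(\hat x\cdot\hat x')^4\big)^{1/2}\le C/n_0$. Since $n_0\asymp m$, condition (1) follows. ∎
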